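\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Lifted scale-splitting: an order-optimal iteration for complex symmetric systems whose field of values may contain the origin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study how fast $(W+iT)u=b$ can be solved by products with $W$ and $T$ when neither matrix is assumed definite. We assume only that the field of values of $A=W+iT$ lies in a given compact convex set $\Omega$ containing the origin, and that $\sigma_{\min}(A)\ge s>0$. Let $\gamma$ be the largest value of $\|Z\eta\|$ over matrices $Z$ with field of values in $\Omega$ and unit vectors $\eta$ with $|\eta^*Z\eta|\le s$. For $\gamma\ge 20s$ and $\varepsilon\le s/\gamma$, we prove that $\Theta((\gamma/s)\ln(1/\varepsilon))$ rounds of products are necessary and sufficient for relative error $\varepsilon$, in exact arithmetic and in the worst case over all dimensions. If the value $\gamma_0$ of $\gamma$ at $s=0$ is positive, we also find the sharp constant: for fixed $\Omega$ and $s\to0$, the optimal convergence factor per round is $\exp(-(1+o(1))s/\gamma_0)$. The lower bounds hold for adaptive randomized methods. The upper bounds come from a short recurrence, which applies conjugate gradients to a positive definite system built from a multi-parameter scale splitting of $A$.

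\section{Introduction}\label{S1}

We are concerned with the linear system
\begin{equation}\label{sys}
Au=(W+iT)u=b,
\end{equation}
in which $W,T\in\R^{n\times n}$ are symmetric and $A$ is nonsingular. Throughout, $\|\cdot\|$ is the Euclidean norm and $F(A)=\{v^*Av:\|v\|=1\}$ is the field of values.

When $W$ and $T$ are positive semidefinite, many iterations for \eqref{sys} take advantage of treating the two matrices separately. Among them are the real-valued methods of Axelsson and Kucherov \cite{AK}, the PMHSS method of Bai, Benzi and Chen \cite{BBC}, and the scale-splitting (SCSP) method of Hezari et al.\ \cite{HSE}. Salkuyeh and Siahkolaei \cite{SS} proposed the following two-parameter scheme.

\medskip
\noindent{\bf The TTSCSP method.} Given $\alpha,\beta>0$ and $u^{(0)}$, solve in turn
\[
\begin{cases}
(\alpha W+T)u^{(k+\frac12)}=i(W-\alpha T)u^{(k)}+(\alpha-i)b,\\
(W+\beta T)u^{(k+1)}=i(\beta W-T)u^{(k+\frac12)}+(1-\beta i)b.
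\end{cases}
\]

They also studied an inexact version with conjugate gradient (CG) inner solves. In that version, preconditioning aside, the matrices are used only through products. This raises two questions. How fast can any method built from such products be? And what remains possible without definiteness?

The second question matters because $W$ is indefinite in wave and vibration problems. The two coefficient matrices above are Hermitian parts of complex multiples of $A$, and such a Hermitian part can be positive definite only if $0\notin F(A)$. The same restriction is present in splitting methods that allow $W$ to be indefinite but require $T$ to be positive definite (see the discussion in \cite{MS}), and in the classical field-of-values bounds for minimal residual methods \cite{EES}.

If $0\in F(A)$, then GMRES may stagnate for $n-1$ steps \cite{NRT}. The general-purpose alternative is CG on the normal equations (CGNE), which needs $O(\kappa\ln(1/\varepsilon))$ products, where $\kappa=\|A\|\|A^{-1}\|$. Derezi\'nski, Epperly and Meyer \cite{DEM} proved that this is optimal within a factor of about four if only $\kappa$ is known, even for randomized methods. Better rates are known under spectral assumptions. For Hermitian indefinite matrices they come from polynomial approximation on two intervals \cite{Fischer}. Chen et al.\ \cite{CEMMU} consider eigenvalues in a polar rectangle, with bounds that depend on the conditioning of the eigenvectors. For the Helmholtz equation there are methods that use the differential operator, such as Laplace-type preconditioning of the normal equations \cite{BGT} and time-domain iteration \cite{AGR}.

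Here we make no assumption of normality, commutativity or definiteness. Let $\Omega\subset\C$ be compact and convex, with
\[
0\in\Omega,\qquad \rho=\max_{z\in\Omega}|z|,\qquad 0<s\le\rho .
\]
Let $\cA(\Omega,s)$ be the class of complex symmetric matrices, of all orders, with
\[
F(A)\subset\Omega,\qquad \sigma_{\min}(A)\ge s .
\]

A \emph{$k$-round method} is given $b$, $\Omega$ and $s$. In each of $k$ rounds it chooses a batch of vectors and receives their products with $W$ and $T$. It then returns a vector $\tilde u$. It may use randomness and any computation on the data received. The batch size is arbitrary, but bounded independently of $n$. Put
\[
\varepsilon_k(\Omega,s)=\inf_{\text{$k$-round methods}}\ \sup_{A\in\cA(\Omega,s),\ b\ne0}\frac{\mathbb{E}\|\tilde u-u\|}{\|u\|},
\qquad
q(\Omega,s)=\lim_{k\to\infty}\varepsilon_k(\Omega,s)^{1/k}.
\]
The limit exists because restarting from the residual gives $\varepsilon_{k+l+1}\le\varepsilon_k\varepsilon_l$. It is the optimal convergence factor per round for the class.

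The quantity that governs this factor is
\begin{equation}\label{gamma}
\gamma(\Omega,s)=\max\{\|Z\eta\|:\ F(Z)\subset\Omega,\ \|\eta\|=1,\ |\eta^*Z\eta|\le s\}.
\end{equation}
Here $Z$ ranges over complex square matrices. Compression to a plane containing $\eta$ and $Z\eta$ shows that $2\times2$ matrices suffice, so the maximum is attained. The definition also makes sense for $s=0$, and we write $\gamma_0=\gamma(\Omega,0)$. We have
\begin{equation}\label{gbounds}
s\le\sqrt{s\rho}\le\gamma(\Omega,s)\le2\rho .
\end{equation}
For the middle inequality take $Z=\operatorname{diag}(0,z)$ with $z\in\Omega$, $|z|=\rho$, and $|\eta_2|^2=s/\rho$. The last one holds because the norm is at most twice the numerical radius.

\begin{thm}\label{main}
Let $\Omega$ and $s$ be as above and let $\gamma=\gamma(\Omega,s)$.
\begin{enumerate}
\item[(i)] The iteration of Section \ref{S2}, with at most $13$ terms and parameters depending only on $\Omega$ and $s$, uses one round per step and satisfies
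\[
\|u^{(k)}-u\|\le\frac{3\gamma}{s}\exp\Big(-\frac{ks}{2\gamma}\Big)\|u\|
\qquad\text{for all }A\in\cA(\Omega,s).
\]
\item[(ii)] If $\gamma\ge20s$, then $\varepsilon_k(\Omega,s)\ge\exp(-26(k+1)s/\gamma)$ for all $k$.
\item[(iii)] If $\gamma_0>0$, then for fixed $\Omega$
\[
\lim_{s\to0}\frac{-\ln q(\Omega,s)}{s}=\frac1{\gamma_0},
\]
and the same iteration, with suitable parameters, attains this limit.
\end{enumerate}
\end{thm}

By (i) and (ii), if $\gamma\ge20s$ and $\varepsilon\le s/\gamma$, the number of rounds needed for error $\varepsilon$ is $\Theta((\gamma/s)\ln(1/\varepsilon))$, with absolute constants. The same order holds for the total number of products, since the batches in (i) have bounded size. The sharp constant in (iii) refers to rounds.

Thus the norm in the condition number has to be measured only on vectors for which $\eta^*Z\eta$ is almost zero. For example, if $-w_-I\preceq W\preceq w_+I$ and $-t_-I\preceq T\preceq t_+I$ with $w_\pm,t_\pm\ge0$, then the corresponding rectangle has
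\[
\gamma_0=\sqrt{w_-w_+}+\sqrt{t_-t_+}.
\]

Several ideas in the proof have precedents. We write $A$ as a compression of a normal matrix, which is Naimark's dilation. Working on such a larger space is the mechanism of the Eyre--Milton scheme for composite materials \cite{EM,Milton}. Our choice of parameters is a minimum-variance problem of the kind studied by Nagaoka \cite{Nagaoka} in quantum estimation. The lower bounds use a matrix version of the inscribed-ellipse method of approximation theory \cite{Sar}, and a rotation argument in the manner of \cite{Chewi,DEM}.

Section \ref{S2} constructs the iteration, proves its convergence and selects its parameters. Section \ref{S3} proves the lower bounds. Section \ref{S4} gives explicit examples, and Section \ref{S5} concludes.

\section{The lifted scale-splitting iteration method}\label{S2}

In this section $W$ and $T$ need only be Hermitian. For a real affine function $\ell(z)=\alpha\re z+\beta\im z+\delta$, write $\ell(W,T)=\alpha W+\beta T+\delta I$. Up to the shift, this is the Hermitian part of $(\alpha-\beta i)A$, as in TTSCSP. For a unit vector $v$ we have $v^*\ell(W,T)v=\ell(v^*Av)$. Hence $\ell(W,T)\succeq0$ if $\ell\ge0$ on $\Omega\supset F(A)$.

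A \emph{scale splitting} for $\Omega$ consists of real affine functions $\ell_1,\dots,\ell_m$, nonnegative on $\Omega$, and nodes $z_1,\dots,z_m\in\C$ such that
\[
\sum_j\ell_j(z)=1,\qquad \sum_jz_j\ell_j(z)=z\qquad(z\in\C).
\]
We associate with it
\[
V(z)=\sum_j|z_j|^2\ell_j(z),\qquad z_{\max}=\max_j|z_j| .
\]
The matrices $L_j=\ell_j(W,T)$ are positive semidefinite and satisfy $\sum_jL_j=I$ and $\sum_jz_jL_j=A$. Put
\[
E=\begin{bmatrix}L_1^{1/2}\\ \vdots\\ L_m^{1/2}\end{bmatrix},\qquad N=\operatorname{diag}(z_1I,\dots,z_mI),
\]
so that $E^*E=I$ and $E^*NE=A$. For a parameter $g>0$ define
\begin{equation}\label{KD}
\cK=NEE^*N^*+g^2(I-EE^*),\qquad \cD=NN^*+g^2I .
\end{equation}
Then
\begin{equation}\label{energy}
\|y\|_{\cK}^2:=y^*\cK y=\|E^*N^*y\|^2+g^2\|(I-EE^*)y\|^2 .
\end{equation}
If this vanishes, then $y=Ev$ with $A^*v=0$, so $y=0$. Thus $\cK$ is positive definite. Moreover $E^*\cK=AE^*N^*$, and therefore \eqref{sys} is solved by
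\begin{equation}\label{lifted}
\cK y=Eb,\qquad u=E^*N^*y .
\end{equation}

We apply CG to \eqref{lifted}, with the diagonal preconditioner $\cD$ and a zero initial guess. The square roots are never needed. Indeed, $Eb=(L_j^{1/2}b)_j$, and $\cK$ maps $(L_j^{1/2}p_j)_j$ to $(L_j^{1/2}t_j)_j$, where
\begin{equation}\label{action}
t_j=z_jx+g^2(p_j-v),\qquad x=\sum_l\bar z_lL_lp_l,\qquad v=\sum_lL_lp_l .
\end{equation}
Storing $h_j=L_jp_j$ gives the following form of the iteration.

\medskip
\noindent{\bf The lifted scale-splitting (LSCSP) iteration method.}
Set $u^{(0)}=0$, and $r_j=b$, $p_j=h_j=0$, $d_j=|z_j|^2+g^2$ for $j=1,\dots,m$. For $k=0,1,2,\dots$ do:
\begin{enumerate}
\item Compute $f_j=L_jr_j/d_j$ and $\nu_k=\sum_jr_j^*f_j$. If $\nu_k=0$, stop: $u^{(k)}=u$.
\item Put $\omega=\nu_k/\nu_{k-1}$, with $\omega=0$ for $k=0$. Update $p_j\leftarrow r_j/d_j+\omega p_j$ and $h_j\leftarrow f_j+\omega h_j$.
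\item Compute $x=\sum_j\bar z_jh_j$, $v=\sum_jh_j$ and $t_j=z_jx+g^2(p_j-v)$.
\item Put $\tau=\nu_k/\sum_jh_j^*t_j$. Set $u^{(k+1)}=u^{(k)}+\tau x$ and $r_j\leftarrow r_j-\tau t_j$.
\end{enumerate}

Only Step 1 involves $W$ and $T$, so each iteration is one round. We write $\Omega_s=\{z\in\Omega:|z|\le s\}$.

\begin{thm}\label{conv}
Let $0\in\Omega$, $F(A)\subset\Omega$ and $\sigma_{\min}(A)\ge s>0$. Suppose that a scale splitting for $\Omega$ satisfies $V\le g^2$ on $\Omega_s$, and put
\[
\chi=\frac{2g}{s}+\sqrt{1+\frac{z_{\max}^2}{g^2}} .
\]
Then $\chi^{-2}\cD\preceq\cK\preceq\cD$, and the LSCSP iterates satisfy
\begin{equation}\label{rate}
\|u^{(k)}-u\|\le2\sqrt{\frac{2\rho}{s}}\Big(\frac{\chi-1}{\chi+1}\Big)^k\|u\| .
\end{equation}
\end{thm}

\begin{proof}
The function $V$ is affine and $V(0)\ge0$. If $z\in\Omega$ and $|z|>s$, then $sz/|z|\in\Omega_s$, and so $g^2\ge V(sz/|z|)\ge(s/|z|)V(z)$. Hence
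\begin{equation}\label{Vbound}
V(z)\le g^2\max\{1,|z|/s\}\qquad(z\in\Omega).
\end{equation}
Let $Q=E^*\cD E=V(W,T)+g^2I$ and $R=(sQ/(2g^2))^{1/2}$. By \eqref{Vbound},
\begin{equation}\label{Rbound}
\|Rx\|^2\le\max\{s\|x\|^2,\ |x^*Ax|\}\qquad(x\in\C^n).
\end{equation}

We use \eqref{Rbound} twice. First let $x=A^{-*}h$ with $\|h\|=1$. Then $\|x\|\le1/s$ and $|x^*Ax|=|h^*x|\le1/s$, so $\|Rx\|^2\le1/s$. Taking adjoints gives $\|A^{-1}R\|^2\le1/s$. Next let $x=A^{-1}Rh$ with $\|h\|=1$. Now $s\|x\|^2\le1$ and $|x^*Ax|=|x^*Rh|\le\|Rx\|$. Therefore $\|Rx\|^2\le\max\{1,\|Rx\|\}$, which forces $\|Rx\|\le1$. We have proved
\begin{equation}\label{key}
\|Q^{1/2}A^{-1}Q^{1/2}\|\le2g^2/s .
\end{equation}

Now let $\cK y=f$ and $x=E^*N^*y$. By \eqref{KD}, $Ax=E^*f$ and $g^2(I-EE^*)y=f-NEx$. Since $g^2\|x\|^2+\|NEx\|^2=x^*Qx$, formula \eqref{energy} and the triangle inequality give
\begin{equation}\label{inverse}
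g\,(f^*\cK^{-1}f)^{1/2}=\big(g^2\|x\|^2+\|NEx-f\|^2\big)^{1/2}\le\|Q^{1/2}x\|+\|f\| .
\end{equation}
Take $f=\cD^{1/2}h$ with $\|h\|=1$. The matrix $Q^{-1/2}E^*\cD^{1/2}$ has orthonormal rows, so \eqref{key} yields $\|Q^{1/2}x\|\le2g^2/s$. Also $\|f\|^2\le g^2+z_{\max}^2$. Thus $\cD^{1/2}\cK^{-1}\cD^{1/2}\preceq\chi^2I$. The inequality $\cK\preceq\cD$ follows from $0\preceq EE^*\preceq I$.

Finally, let $y$ solve \eqref{lifted} and let $y^{(k)}$ be the CG iterates, so that $u^{(k)}=E^*N^*y^{(k)}$. By \eqref{energy} and the standard CG estimate \cite{Saad},
\[
\|u^{(k)}-u\|\le\|y^{(k)}-y\|_{\cK}\le2\Big(\frac{\chi-1}{\chi+1}\Big)^k\|y\|_{\cK}.
\]
We have $NEu-Eb=(I-EE^*)NEu$. The equality in \eqref{inverse} therefore gives $g^2\|y\|_{\cK}^2\le u^*Qu$, and this is at most $2g^2(\rho/s)\|u\|^2$ by \eqref{Rbound}.
\end{proof}

Theorem \ref{conv} tells us to make $V$ small near the origin. The next theorem shows that $g$ can be brought arbitrarily close to the quantity \eqref{gamma}.

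\begin{thm}\label{param}
Let $0\in\Omega$, $s\ge0$ and $g>\gamma(\Omega,s)$. Then $\Omega$ has a scale splitting with at most $12$ terms such that $V\le g^2$ on $\Omega_s$.
\end{thm}

\begin{proof}
Consider triples of affine functions on $\C=\R^2$ whose first and third members are real and whose second member is complex. They form a real vector space of dimension $12$. Let $\mathcal C$ be the convex cone generated by the triples
\[
(\ell,\ c\ell,\ |c|^2\ell)\quad(c\in\C,\ \ell\ge0\text{ on }\Omega)
\qquad\text{and}\qquad(0,0,\ell)\quad(\ell\ge0\text{ on }\Omega_s).
\]
By Carath\'eodory's theorem, it suffices to prove that $X=(1,z,g^2)$ belongs to $\mathcal C$.

Suppose that it does not. Then some nonzero linear functional $\Lambda$ is nonnegative on $\mathcal C$ and has $\Lambda(X)\le0$. Write
\[
\Lambda(f_0,f_1,f_2)=\varphi_0(f_0)-2\re\varphi_1(f_1)+\varphi_2(f_2),
\]
with $\varphi_1$ complex linear. For real affine $\ell$ put
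\[
\Phi(\ell)=\begin{bmatrix}\varphi_0(\ell)&\varphi_1(\ell)\\ \overline{\varphi_1(\ell)}&\varphi_2(\ell)\end{bmatrix}.
\]
Nonnegativity on the first family of generators means that $\Phi(\ell)\succeq0$ whenever $\ell\ge0$ on $\Omega$. Since $\Omega$ is compact, every $\ell$ satisfies $-C\Phi(1)\preceq\Phi(\ell)\preceq C\Phi(1)$ for some $C$. In particular $\Phi(1)\ne0$.

Factor $\Phi(1)=G^*G$, where $G=[\xi,\eta]$ has full row rank. The preceding inequalities show that $\Phi(\ell)=G^*\Psi(\ell)G$ for a unique Hermitian matrix $\Psi(\ell)$. The map $\Psi$ is linear, $\Psi(1)=I$, and $\Psi(\ell)\succeq0$ when $\ell\ge0$ on $\Omega$. Hence $Z=\Psi(\re z)+i\Psi(\im z)$ satisfies $F(Z)\subset\Omega$.

If $\eta\ne0$, then $\varphi_2(\ell)=\|\eta\|^2\ell(\eta^*Z\eta/\|\eta\|^2)$. Nonnegativity on the second family of generators then places $\eta^*Z\eta/\|\eta\|^2$ in $\Omega_s$. So in all cases $\|Z\eta\|\le\gamma\|\eta\|$, where $\gamma=\gamma(\Omega,s)$. It follows that
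\[
\Lambda(X)=\|\xi\|^2-2\re\xi^*Z\eta+g^2\|\eta\|^2
\ge(\|\xi\|-\gamma\|\eta\|)^2+(g^2-\gamma^2)\|\eta\|^2>0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Take the splitting of Theorem \ref{param} with $g=1.04\gamma$. We modify it so as to bound the nodes. Put $M=g^2/s$ and $\lambda_j=\max\{1,|z_j|/M\}$. By \eqref{Vbound} and \eqref{gbounds}, $V\le g^2\rho/s\le M^2$ on $\Omega$. Since $\max\{1,t\}\le1+t^2/4$,
\[
\sum_j\lambda_j\ell_j\le1+\frac{V}{4M^2}\le\frac54\qquad\text{on }\Omega .
\]
Therefore
\[
\ell_j'=\tfrac45\lambda_j\ell_j,\quad z_j'=\frac{5z_j}{4\lambda_j}\quad(1\le j\le m),\qquad
\ell_{m+1}'=1-\sum_{j\le m}\ell_j',\quad z_{m+1}'=0
\]
is a scale splitting with at most $13$ terms. Let $g'=\sqrt{5/4}\,g$. The new splitting has $V'\le g'^2$ on $\Omega_s$ and $z'_{\max}\le g'^2/s$. As $g'\ge s$, Theorem \ref{conv} applies with
\[
\chi\le(2+\sqrt2)g'/s\le4\gamma/s .
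\]
To finish, use $(\chi-1)/(\chi+1)\le e^{-2/\chi}$ and $\sqrt{\rho/s}\le\gamma/s$ in \eqref{rate}.
\end{proof}

\begin{proof}[Proof of the upper bound on $q$ in Theorem \ref{main}(iii)]
Fix $g>\gamma_0$. Theorem \ref{param}, applied with $s=0$ and a number between $\gamma_0$ and $g$, gives a splitting with $V(0)<g^2$. For all small $s$ this fixed splitting has $V\le g^2$ on $\Omega_s$, and $\chi=2g/s+O(1)$. By \eqref{rate},
\[
-\ln q(\Omega,s)\ge2/\chi=(1+o(1))s/g .
\]
Now let $g$ decrease to $\gamma_0$.
\end{proof}

\begin{rem}
CG may be replaced by the Chebyshev iteration for the interval $[\chi^{-2},1]$, which has the same convergence factor. It needs no inner products. By \eqref{action}, it uses only two products with $W$ and two with $T$ per step, whatever the value of $m$.
\end{rem}

\begin{rem}
A symmetric positive definite preconditioner $B$ is included by applying the results to $B^{-1/2}AB^{-1/2}$, to which $\Omega$ and $s$ then refer. In the algorithm this amounts to replacing $W$, $T$, $b$ by $B^{-1}W$, $B^{-1}T$, $B^{-1}b$ and using the $B$-inner product.
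\end{rem}

\section{Lower bounds}\label{S3}

A \emph{loop in $\Omega$} is a square matrix function
\[
Z(\theta)=C_{-1}e^{-i\theta}+C_0+C_1e^{i\theta}
\]
with $F(Z(\theta))\subset\Omega$ for all real $\theta$. Angles are taken modulo $2\pi$, and trigonometric polynomials may have complex coefficients.

We use the sharp Remez inequality of Tikhonov and Yuditskii \cite{TY}. It states that an algebraic polynomial of degree at most $d$ that is bounded by $1$ on the unit circle outside a set of measure at most $l<2\pi$ is bounded by $\mathcal T_d(\sec(l/4))$ on the whole circle. Here $\mathcal T_d$ is the Chebyshev polynomial. We have $\mathcal T_d(\sec a)\le(\sec a+\tan a)^d\le e^{da/\cos a}$ for $0\le a<\pi/2$. Combining this with the maximum principle, a trigonometric polynomial $t$ of degree at most $d$, with $|t|\le1$ at all real angles outside a set of measure at most $l$, satisfies
\begin{equation}\label{remez}
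|t(\theta)|\le\exp\Big(\frac{dl}{2\cos(l/4)}+d\,|\im\theta|\Big)\qquad(\theta\in\C).
\end{equation}

\begin{lem}\label{reduction}
Let $Z(\theta)$ be a loop in $\Omega$ that is singular at some $\theta_*\in\C$. Suppose that the set $\Sigma$ of real angles with $\sigma_{\min}(Z(\theta))\ge s$ is nonempty, and that
\[
|t(\theta_*)|\le M\max_{\Sigma}|t|
\]
for every trigonometric polynomial $t$ of degree at most $k+1$. Then $\varepsilon_k(\Omega,s)\ge1/M$.
\end{lem}

\begin{proof}
\emph{Step 1: polynomial methods.}
By finite-dimensional duality, there are finitely many $\theta_j\in\Sigma$ and $\lambda_j\in\C$ such that $\sum_j|\lambda_j|\le M$ and $t(\theta_*)=\sum_j\lambda_jt(\theta_j)$ for all these $t$. With $\mu_j=|\lambda_j|/\sum_l|\lambda_l|$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{quadrature}
\sum_j\mu_j|t(\theta_j)|^2\ge|t(\theta_*)|^2/M^2 .
\end{equation}
Let $v$ be a unit null vector of $Z(\theta_*)$. Put
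\[
A_0=\bigoplus_jZ(\theta_j)=W_0+iT_0,\qquad u_0=\bigoplus_j\sqrt{\mu_j}\,v,
\]
where $W_0$ and $T_0$ are Hermitian. Then $\|u_0\|=1$.

For real $\theta$ write $Z(\theta)=W(\theta)+iT(\theta)$ with Hermitian $W(\theta)$ and $T(\theta)$. These are trigonometric polynomials of degree at most one. If $p$ is a polynomial of degree at most $k$ in two noncommuting variables, then
\[
t(\theta)=1-v^*p(W(\theta),T(\theta))Z(\theta)v
\]
has degree at most $k+1$, and $t(\theta_*)=1$. By \eqref{quadrature},
\begin{equation}\label{polybound}
\|u_0-p(W_0,T_0)A_0u_0\|\ge1/M .
\end{equation}

\emph{Step 2: real symmetric parts.}
The unitary map $J(x,y)=(x+y,\,-ix+iy)/\sqrt2$ satisfies $\overline{J(x,y)}=J(\bar y,\bar x)$. Hence
\[
W_1=J(W_0\oplus\overline{W_0})J^*,\qquad T_1=J(T_0\oplus\overline{T_0})J^*
\]
are real symmetric, of some order $n_1$. The matrix $A_1=W_1+iT_1$ is unitarily similar to $A_0\oplus A_0^{\mathsf T}$, so it belongs to $\cA(\Omega,s)$. Put $u_1=J(u_0,0)$ and $b_1=A_1u_1$. Let $\mathcal V_j$ be the complex span of all words of length at most $j$ in $W_1,T_1$, applied to $b_1$ and $\bar b_1$. The vectors generated by $\bar b_1$ lie in the second summand. Therefore \eqref{polybound} gives $\operatorname{dist}(u_1,\mathcal V_k)\ge1/M$.

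\emph{Step 3: arbitrary methods.}
Fix a $k$-round method with batch size $w$, and condition on its internal randomness. Let $e\in\R^\nu$ be a unit vector and let $O$ be a Haar-distributed real orthogonal matrix of order $n_1\nu$. Give the method the problem
\[
A=O^{\mathsf T}(A_1\otimes I_\nu)O\in\cA(\Omega,s),\qquad b=O^{\mathsf T}(b_1\otimes e).
\]
Its solution is the unit vector $u=O^{\mathsf T}(u_1\otimes e)$. We split the queries and the output into real and imaginary parts, which gives at most $2kw+2$ real vectors. Draw in advance the same number of independent standard Gaussian vectors in $\R^{n_1}\otimes\R^\nu$. View them as $n_1\times\nu$ matrices, and let $\mathcal R\subset\R^\nu$ be the span of all their rows.

We sample $O$ only as it is needed. Suppose that its restriction to a subspace $U$ has been revealed, and put $U'=OU$. Conditionally, $O$ is a uniformly distributed isometry from $U^\perp$ onto $U'^\perp$. For a real vector $x\notin U$ we may therefore sample
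\[
Ox=OP_Ux+\|x-P_Ux\|\frac{P_{U'^\perp}G}{\|P_{U'^\perp}G\|},
\]
where $P$ denotes orthogonal projection and $G$ is the next unused Gaussian vector. This enlarges $U'$ to $U'+\R G$. Revealing $O^{\mathsf T}x'$ for a known vector $x'$, using separate randomness, enlarges $U'$ to $U'+\R x'$.

At the start, $U'$ is spanned by the real and imaginary parts of $b_1\otimes e$. In each round we first reveal $Ox$ for all queries $x$ of the batch. We then reveal the answers $O^{\mathsf T}(W_1\otimes I)Ox$ and $O^{\mathsf T}(T_1\otimes I)Ox$. By induction, after $j$ rounds
\[
U'\subset\mathcal V_j\otimes e+\C^{n_1}\otimes\mathcal R .
\]
Revealing $O\tilde u$ at the end shows that it lies in this space with $j=k$. Applying $I\otimes P_{\mathcal R^\perp}$ to $O(\tilde u-u)$, we obtain
\[
\|\tilde u-u\|\ge\|P_{\mathcal R^\perp}e\|/M .
\]
The distribution of $\mathcal R$ is rotation invariant, so
\[
\mathbb E\|P_{\mathcal R^\perp}e\|\ge\mathbb E\|P_{\mathcal R^\perp}e\|^2\ge1-n_1(2kw+2)/\nu .
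\]
The worst-case expected error is at least its average over $O$. Letting $\nu\to\infty$ completes the proof.
\end{proof}

We obtain loops from the matrices that are extremal in \eqref{gamma}.

\begin{lem}\label{loop}
Let $Z=\begin{bmatrix}c_0&y'\\ y&c_1\end{bmatrix}$ satisfy $F(Z)\subset\Omega$, and put $c(\theta)=c_0\cos^2\frac\theta2+c_1\sin^2\frac\theta2$. Then
\begin{equation}\label{matrixloop}
Z(\theta)=c(\theta)I+\sin\theta\begin{bmatrix}0&y'\\ y&0\end{bmatrix}
\end{equation}
is a loop in $\Omega$. There is also a scalar loop in $\Omega$ of the form
\begin{equation}\label{scalarloop}
z(\theta)=c(\theta)+\hat y\sin\theta,\qquad|\hat y|=\tfrac12(|y|+|y'|).
\end{equation}
If $c_0$ is a boundary point of $\Omega$ in $\C$, then $|y'|=|y|$.
\end{lem}

\begin{proof}
Let $\ell(z)=\re(az)+\delta$ be nonnegative on $\Omega$, and put $o=(ay+\overline{ay'})/2$. The matrix $(aZ+\bar aZ^*)/2+\delta I$ is positive semidefinite, so
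\[
|o|^2\le\ell(c_0)\ell(c_1).
\]
The corresponding matrix for $Z(\theta)$ has the eigenvalues
\[
\ell(c_0)\cos^2\tfrac\theta2+\ell(c_1)\sin^2\tfrac\theta2\pm|o|\sin\theta .
\]
They are nonnegative by the arithmetic--geometric mean inequality. This proves the first assertion. The constant matrix multiplying $\sin\theta$ in \eqref{matrixloop} has numerical radius $(|y|+|y'|)/2$. Compressing $Z(\theta)$ to a unit vector that attains it gives \eqref{scalarloop}. If $c_0$ is a boundary point, choose $\ell$ with $a\ne0$ and $\ell(c_0)=0$. Then $o=0$, and so $|y|=|y'|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Take a $2\times2$ extremal matrix in \eqref{gamma}, in an orthonormal basis that starts with $\eta$. In the notation of Lemma \ref{loop}, $|c_0|\le s$ and $|c_0|^2+|y|^2=\gamma^2$. For the scalar loop \eqref{scalarloop}, define a polynomial $P$ of degree at most two by $P(e^{i\theta})=e^{i\theta}z(\theta)$. Then $|P(1)|\le s$. Since $\gamma\ge20s$,
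\[
D:=|P'(1)|=|c_0-i\hat y|\ge\tfrac12\sqrt{\gamma^2-s^2}-s\ge0.449\gamma .
\]

We first locate a zero. Either $P(1)=0$, or $P'(1)/P(1)$ is the sum of $1/(1-\zeta)$ over the zeros $\zeta$ of $P$. In both cases some zero $\zeta_*=e^{i\theta_*}$ satisfies
\[
|\zeta_*-1|\le2s/D\le4.46s/\gamma\le0.223 .
\]
Consequently $|\im\theta_*|\le-\ln(1-|\zeta_*-1|)\le5.1s/\gamma$.

Next we bound the set on which $|z(\theta)|<s$. Write
\[
P(\zeta)-P(1)=(\zeta-1)\big(P'(1)+a(\zeta-1)\big).
\]
If $|P(\zeta)|<s$, this product has modulus less than $2s$. If its second factor has modulus at least $D/2$, then $|\zeta-1|<4s/D$. Otherwise $|a(\zeta-1)|>D/2$, and then $|\zeta-1+P'(1)/a|<4s/D$. So $\zeta$ lies in one of two discs of radius $4s/D\le8.91s/\gamma\le0.446$. These cover a part of the unit circle of measure
\[
l\le4\arcsin(4s/D)\le37s/\gamma\le1.85 .
\]
Hence $l/(2\cos(l/4))\le20.7s/\gamma$. By \eqref{remez}, Lemma \ref{reduction} applies with $M=\exp(26(k+1)s/\gamma)$.
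\end{proof}

\begin{proof}[Proof of the lower bound on $q$ in Theorem \ref{main}(iii)]
Fix $\kappa_0\in(0,1)$. We construct a loop $Y(\theta)$ in $\Omega$, independent of $s$, with two properties:
\begin{enumerate}
\item[(a)] $\sigma_{\min}(Y(\theta))=(a+o(1))|\theta|$ as $\theta\to0$, where $a\ge\kappa_0\gamma_0$.
\item[(b)] There is at most one other real angle $\theta_1$ at which $Y$ is singular, and if there is one, it is a simple zero of $\det Y$.
\end{enumerate}
Start from an extremal matrix for $\gamma_0$, so that $c_0=0$ and $|y|=\gamma_0>0$ in Lemma \ref{loop}.

If $0$ is a boundary point of $\Omega$, take the scalar loop
\[
Y(\theta)=\sin\tfrac\theta2\,\big(c_1\sin\tfrac\theta2+2\hat y\cos\tfrac\theta2\big).
\]
Here $|\hat y|=\gamma_0$, so (a) and (b) hold with $a=\gamma_0$.

If $0$ is an interior point, take
\[
Y(\theta)=\kappa_0\Big(Z(\theta)+\begin{bmatrix}0&\delta\\0&0\end{bmatrix}\Big),
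\]
with $Z(\theta)$ from \eqref{matrixloop}. For small $\delta\in\C$, its field of values lies in $\kappa_0\Omega+(1-\kappa_0)\Omega=\Omega$. We have
\[
\kappa_0^{-2}\det Y(\theta)=c_1^2\sin^4\tfrac\theta2-y\sin\theta\,(y'\sin\theta+\delta).
\]
The values of $\delta$ for which this vanishes at a real $\theta$ with $\sin\theta\ne0$ lie on two smooth curves. Choose a small $\delta\ne0$ off these curves. The only possible real zeros are then $0$ and $\pi$. The second occurs only if $c_1=0$, and it is then simple. This gives (b). As $\theta\to0$,
\[
\sigma_{\min}(Y(\theta))=\frac{|\det Y(\theta)|}{\|Y(\theta)\|}=(\kappa_0|y|+o(1))|\theta|,
\]
which is (a).

Now let $s\to0$. Below, $C$ and $C'$ depend only on $Y$. By (a) and (b), the real angles with $\sigma_{\min}(Y(\theta))<s$ lie in
\[
[-h,h]\cup[\theta_1-Ch,\theta_1+Ch],\qquad h=(1+o(1))s/a .
\]
If there is no second zero, we set $\theta_1=\pi$. Let $t$ be a trigonometric polynomial of degree at most $d=k+1$ that is bounded by $1$ outside these two arcs. By \eqref{remez}, $|t|\le e^{C'dh}$ at all real angles.

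The second arc can be removed at negligible cost. The function $\psi(\theta)=\sin^2((\theta-\theta_1)/2)$ has degree one and takes values in $[0,1]$. It is positive at $0$, and for small $s$ it is at most $h$ on the second arc. With $j=\lceil C'dh/\ln(1/h)\rceil$, the product $t\psi^j$ is therefore bounded by $1$ outside $[-h,h]$. Applying \eqref{remez} again gives
\[
|t(0)|\le M:=\psi(0)^{-j}\exp\Big(\frac{(d+j)h}{\cos(h/2)}\Big).
\]
Use Lemma \ref{reduction} with $\theta_*=0$, and let $k\to\infty$ for fixed $s$. This yields
\[
-\ln q(\Omega,s)\le\frac{h}{\cos(h/2)}+O\Big(\frac{h}{\ln(1/h)}\Big)\le(1+o(1))\frac{s}{\kappa_0\gamma_0}.
\]
Letting $\kappa_0\to1$ completes the proof of Theorem \ref{main}.
\end{proof}

\section{Examples}\label{S4}

The following examples are analytic. They give explicit parameters and compare the resulting bounds with those of classical methods.

\begin{example}[Separate bounds for $W$ and $T$]\label{rect}
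Let
\[
\Omega=[-w_-,w_+]+i[-t_-,t_+],\qquad w_\pm,t_\pm\ge0 .
\]
Then
\begin{equation}\label{rectgamma}
\gamma_0=\sqrt{w_-w_+}+\sqrt{t_-t_+}.
\end{equation}
Indeed, let $Z=W+iT$ have Hermitian parts $W,T$ and satisfy $F(Z)\subset\Omega$. If $\eta$ is a unit vector with $\eta^*Z\eta=0$, then $(W+w_-I)(w_+I-W)\succeq0$ gives $\|W\eta\|^2\le w_-w_+$. Similarly $\|T\eta\|^2\le t_-t_+$. Equality in \eqref{rectgamma} is attained by the first coordinate vector and
\[
W=\begin{bmatrix}0&\sqrt{w_-w_+}\\ \sqrt{w_-w_+}&w_+-w_-\end{bmatrix},\qquad
T=\begin{bmatrix}0&i\sqrt{t_-t_+}\\ -i\sqrt{t_-t_+}&t_+-t_-\end{bmatrix}.
\]

Suppose that both sides of the rectangle have positive length, and put
\[
g_W=\sqrt{(w_-+s)(w_++s)},\qquad g_T=\sqrt{(t_-+s)(t_++s)},\qquad g=g_W+g_T .
\]
A scale splitting with four terms is given by
\begin{align*}
L_1&=\frac{g_W}{g}\,\frac{W+w_-I}{w_-+w_+},& z_1&=\frac{gw_+}{g_W},&
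L_2&=\frac{g_W}{g}\,\frac{w_+I-W}{w_-+w_+},& z_2&=-\frac{gw_-}{g_W},\\
L_3&=\frac{g_T}{g}\,\frac{T+t_-I}{t_-+t_+},& z_3&=\frac{igt_+}{g_T},&
L_4&=\frac{g_T}{g}\,\frac{t_+I-T}{t_-+t_+},& z_4&=-\frac{igt_-}{g_T}.
\end{align*}
For $|z|\le s$,
\[
V(z)=\frac{g}{g_W}\big(w_-w_++(w_+-w_-)\re z\big)+\frac{g}{g_T}\big(t_-t_++(t_+-t_-)\im z\big)\le g^2 .
\]
Since $g_W^2\ge sw_\pm$ and $g_T^2\ge st_\pm$, we have $z_{\max}\le g^2/s$. Hence Theorem \ref{conv} holds with $\chi\le4g/s$. The same inequalities give $z_{\max}/g=O(s^{-1/2})$ as $s\to0$. So if $\gamma_0>0$, then $\chi=(2+o(1))\gamma_0/s$, and these explicit parameters attain the limit in Theorem \ref{main}(iii). One step uses two products with $W$ and two with $T$, as does one step of CGNE.
\end{example}

\begin{example}[Semidefinite damping]
Let $t_-=0$ and $w_-,w_+>0$ in Example \ref{rect}. For a fixed rectangle,
\[
-\ln q(\Omega,s)\sim\frac{s}{\sqrt{w_-w_+}}\qquad(s\to0).
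\]
This does not depend on $t_+$. To leading order, an arbitrary positive semidefinite $T$ therefore costs no additional rounds compared with $T=0$, whether or not it commutes with $W$.

As a concrete case, let $W=K-\omega^2I$, where $K$ and $T$ have spectra in $[0,\Lambda]$ and $s\le\Lambda$. Taking $w_-=\omega^2$ and $w_+=t_+=\Lambda$ gives
\[
\chi\le\frac{8\sqrt{2\Lambda(\omega^2+s)}}{s}.
\]
If $\Lambda=O(h^{-2})$ for a mesh size $h$, with $\omega$ and $s$ fixed, the asymptotic cost is $O(h^{-1})$ steps per digit. The corresponding bound for CGNE is $O(h^{-2})$. The case $\omega=0$ contains the semidefinite systems of \cite{SS}, and gives $\chi=O(\sqrt{\Lambda/s})$.
\end{example}

\begin{example}[Classical methods]
The class $\cA(\Omega,s)$ contains diagonal matrices with arbitrary singular values in $[s,\rho]$. The worst-case convergence factor of CGNE is thus at least $(\rho-s)/(\rho+s)$ per step. Its cost is governed by $\rho/s$, whereas $\gamma/s$ can be as small as $\sqrt{\rho/s}$.

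If $\Omega$ contains the disc $|z|\le s$, the class contains $s$ times the diagonal matrix of $n$th roots of unity. With $b=(1,\dots,1)^{\mathsf T}$, GMRES makes no progress on this matrix for $n-1$ steps.

Suppose, on the other hand, that $\Omega=-\Omega$. Then $\left[\begin{smallmatrix}0&A\\A&0\end{smallmatrix}\right]$ has its field of values in $\Omega$, and the vectors $\eta=(v,0)$ show that $\|A\|\le\gamma_0$. In this case CGNE already attains the limit in Theorem \ref{main}(iii), with a single vector per round. The gain from lifting comes from the asymmetry of $\Omega$ about the origin.
\end{example}

\section{Conclusion}\label{S5}

For complex symmetric matrices with field of values in a compact convex set $\Omega\ni0$ and smallest singular value at least $s$, the ratio $\gamma(\Omega,s)/s$ takes the place of the condition number. When this ratio is at least $20$, it determines the optimal worst-case number of products per digit up to absolute constants. When $\gamma_0>0$, the optimal rate per round is asymptotic to $s/\gamma_0$ as $s\to0$. Both statements are realized by the LSCSP iteration, a short recurrence without inner solves.

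We have not determined the sharp constant when $\gamma_0=0$, nor the sharp constant when individual products are counted in place of rounds. The analysis assumes exact arithmetic, and no numerical experiments are reported.

\end{document}
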